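# $L_p$-CONSISTENCY OF KERNEL DENSITY ESTIMATES IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

The least sample size at which some kernel estimate of some density on $R^m$ attains a given relative $L_p$ error is studied. The kernel may change sign and may depend on the density, but not on the sample. For $p=2$ and any fixed error in $(0,1)$ this size is $(e/2)^m\exp\{O(m^{1/3})\}$. Below this range no density can be estimated $L_2$-consistently with an even kernel, even one chosen from the sample. For a fixed small error, the logarithm of the least sample size is of order $m/p$, up to an additive constant, uniformly in $1\le p\le\infty$. The coefficient of $m/p$ tends to $\frac12\log 2$ when first $m$ and then $p$ tends to infinity. For nonnegative kernels and $1<p<\infty$, the limit of the least error as $m\to\infty$ is found exactly.

*AMS subject classification:* Primary 62G07; secondary 42B10.

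*Key words and phrases:* Density estimation, kernel method, $L_p$-consistency, curse of dimensionality, Hausdorff–Young inequality.

## 1. Introduction

Kernel density estimates are generally held to need very large samples in high dimension. Ahmad [1], who studied their $L_p$-consistency for all $1\le p\le\infty$, concluded on the contrary that the rates of convergence are free of the dimension $m$. That conclusion rests on a bias of order $a_n^{mM}$ for bandwidth $a_n$ and smoothness $M$, whereas the expansion (3.7) of that paper gives $a_n^M$. It nevertheless raises a question: for which $p$ can a kernel estimate escape the dimension, if the density and the kernel are as favorable as possible?

The usual evidence for the curse of dimensionality does not answer this. Minimax bounds, see Hasminskii and Ibragimov [9] and, for growing $m$, McDonald [11], concern the worst density in a class. The calculations of Epanechnikov [8], Scott and Wand [14], and Biroli and Mézard [3] concern particular families of densities and kernels. Bounds valid for every density were given by Devroye and Penrod [6] and Devroye [5], for the $L_1$ error on the line. Watson and Leadbetter [16] found the best kernel in $L_2$ for a given density, and their formula is our starting point.

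Let $X_1,\dots,X_n$ be independent observations from a probability density function (pdf) $f\in L_p(R^m)$. A *kernel* is any real $k\in L_1\cap L_p$ with $\int k=1$, and the estimate is

$$\hat f(x)=n^{-1}\sum_{i=1}^n k(x-X_i). \tag{1.1}$$

The bandwidth, or bandwidth matrix, is absorbed in $k$. The kernel may depend on $n$, $m$ and $f$. Except in Theorem 2, it does not depend on the sample.

DEFINITION 1.1. For $1\le p\le\infty$, the relative error of (1.1) is
$$r=(\mathrm E\|\hat f-f\|_p^2)^{1/2}/\|f\|_p .$$
Its infimum over all pdf's $f\in L_p(R^m)$ and all kernels is denoted by $R_p(n,m)$, and by $R_p^+(n,m)$ if only nonnegative kernels are allowed. The least $n$ with $R_p(n,m)\le\varepsilon$ is denoted by $N_p(m,\varepsilon)$.

The zero function has relative error one, and consistency means that the relative error tends to zero. A lower bound for $R_p$ or $N_p$ applies to every density and every kernel.

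In Section 2 we show that $R_2$ falls from one to zero at $n=(e/2)^m$, within a window of order $m^{1/3}$ in $\log n$. We also show that choosing an even kernel from the data does not lower the threshold for consistency. In Section 3 we show that, for small fixed $\varepsilon$, $\log N_p(m,\varepsilon)$ is of order $m/p$ up to an additive constant. Thus the best-case rate is free of the dimension exactly when $m/p$ stays bounded. Nonnegative kernels, the class considered in [1], are treated at the end.

Three elementary facts will be used freely.

(a) $r$ is nonincreasing in $n$, since $\hat f$ is the average of its leave-one-out versions.

(b) $r$ is unchanged when $f$ and $k$ are dilated together. We may therefore assume $\|f\|_p=1$, and then $\|f\|_a\le1$ for $1\le a\le p$.

(c) Replacing $k$ by $\tilde k$ changes $r$ by at most $\|k-\tilde k\|_p/\|f\|_p$. For $p>1$ a very flat normal density has a very small $L_p$ norm. Hence in upper bounds for $R_p$, $p>1$, the condition $\int k=1$ may be ignored, and for $1<p<\infty$ any $k\in L_p$ may be used.

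Throughout, $1/p+1/p'=1$, $|B|$ is the volume of a set $B$, and $\check g(x)=g(-x)$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. The letters $c,C$ denote positive absolute constants, and $C_p$ constants depending only on $p$, not always the same.

## 2. $L_2$-consistency

Let $\mathcal Fg(t)=\int e^{2\pi i t'x}g(x)\,dx$. Put $\phi=\mathcal Ff$, $\kappa=\mathcal Fk$ and $\phi_n(t)=n^{-1}\sum_j e^{2\pi it'X_j}$. We use the sharp Hausdorff–Young inequality of Beckner [2]: for $1\le q\le2$,

$$\|\mathcal Fg\|_{q'}\le A_q^m\|g\|_q,\qquad A_q=\big(q^{1/q}/q'^{\,1/q'}\big)^{1/2}\le 1, \tag{2.1}$$

with equality for $g(x)=e^{-a|x|^2}$. Let $-z_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put

$$s=s(n,m)=\frac{\log n-m\log(e/2)}{(2m)^{1/3}},\qquad h(z)=\frac{\mathrm{Ai}(-z)^2}{(z-z_1)^2}. \tag{2.2}$$

We shall see that $h$ is a pdf on the line.

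THEOREM 1. (i) *For all $n$ and $m$ with $s\le0$, every pdf $f\in L_2(R^m)$ and every kernel,*

$$\mathrm E\|\hat f-f\|_2^2\ \ge\ \big\{1-\exp(-\tfrac43|s|^{3/2})\big\}\,\|f\|_2^2. \tag{2.3}$$

(ii) *If $m\to\infty$ and $s(n,m)\to s_0\in R$, then*

$$\limsup R_2(n,m)^2\le\int_{s_0}^\infty h(z)\,dz. \tag{2.4}$$

(iii) *For every fixed $0<\varepsilon<1$, $\ \log N_2(m,\varepsilon)=m\log(e/2)+O(m^{1/3})$.*

PROOF. (i) Let $\lambda\ge0$ and $q'=2+2\lambda$. Since $\|f\|_1=1$, Hölder's inequality gives $\|f\|_q^{q'}\le\|f\|_2^2$. Also $A_q^{q'}=e^{\psi(2\lambda)/2}$, where
$$\psi(v)=v\log(2+v)-(1+v)\log(1+v).$$
Now $\psi(0)=0$, $\psi'(0)=-\log(e/2)$, and $\psi''(v)=v/\{(1+v)(2+v)^2\}\le v/4$. So (2.1) yields

$$\int|\phi|^{2+2\lambda}\le\|f\|_2^2\,\exp\{-m\lambda\log(e/2)+m\lambda^3/6\}. \tag{2.5}$$

Fix $t$ and write $y=|\phi(t)|^2$. Minimizing over the complex number $\kappa(t)$, as in [16], we get for $0\le\lambda\le1$

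$$\mathrm E|\kappa\phi_n-\phi|^2=|\kappa-1|^2y+|\kappa|^2\frac{1-y}{n}\ \ge\ y\Big\{1-\frac{ny}{1+(n-1)y}\Big\}\ \ge\ y\{1-(ny)^\lambda\}. \tag{2.6}$$

The last step holds because the fraction is at most $\min(1,ny)$. Put $\Delta=m\log(e/2)-\log n\ge0$. By Plancherel's theorem and (2.5),
$$r^2\ge1-\exp(-\lambda\Delta+m\lambda^3/6).$$
The choice $\lambda=(2\Delta/m)^{1/2}$ is allowed, since $2\log(e/2)<1$, and it gives (2.3).

(ii) Let $\nu=m/2-1$, and let $j$ be the first positive zero of the Bessel function $J_\nu$. Take $f(x)$ proportional to $|x|^{-\nu}J_\nu(j|x|)$ on the unit ball and zero outside. With $\rho=2\pi|t|$, Lommel's integral shows that $\phi(t)$ is proportional to
$$\rho^{-\nu}\int_0^1J_\nu(jv)J_\nu(\rho v)\,v\,dv=\rho^{-\nu}\,\frac{jJ_{\nu+1}(j)J_\nu(\rho)}{j^2-\rho^2}.$$
Moreover $\int_0^1J_\nu(jv)^2v\,dv=J_{\nu+1}(j)^2/2$. By Plancherel's theorem for the Hankel transform, if $t$ has pdf $|\phi|^2/\|f\|_2^2$, then $\rho$ has pdf

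$$2j^2\rho\,J_\nu(\rho)^2/(\rho^2-j^2)^2. \tag{2.7}$$

Put $\beta=(\nu/2)^{1/3}$. As $\nu\to\infty$ we have $\beta J_\nu(\nu+\beta z)\to\mathrm{Ai}(-z)$ for each $z$, and $(j-\nu)/\beta\to z_1$; see [12], Sections 10.19(iii) and 10.21(vii). By (2.7), the pdf of $(\rho-\nu)/\beta$ tends to $h(z)$ at every $z\ne z_1$.

To see that $\int h=1$, note that Airy's equation gives
$$\int_0^\infty \mathrm{Ai}(y-z_1)\mathrm{Ai}(y-z)\,dy=-\frac{\mathrm{Ai}'(-z_1)\,\mathrm{Ai}(-z)}{z-z_1},\qquad \int_0^\infty \mathrm{Ai}(y-z_1)^2dy=\mathrm{Ai}'(-z_1)^2 .$$
The map $g\mapsto\int g(y)\mathrm{Ai}(y-\cdot)\,dy$ is a Fourier multiplier of modulus one, hence an isometry of $L_2(R)$. Applying it to $g(y)=\mathrm{Ai}(y-z_1)1\{y>0\}$ gives $\int h=1$.

Fix $z_0<s_0$ and, using (c), let $\kappa$ be the indicator of $T=\{t:2\pi|t|\le\nu+\beta z_0\}$. By the identity in (2.6),

$$r^2\le\|f\|_2^{-2}\int_{T^c}|\phi|^2+\frac{|T|}{n\|f\|_2^2}. \tag{2.8}$$

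Fatou's lemma, applied to the integral over $T$, shows that the first term has upper limit at most $\int_{z_0}^\infty h$. Since $\|f\|_2^{-2}$ is at most the volume of the unit ball, the second term is at most
$$\frac1n\Big(\frac{2\pi e}{m}\Big)^m\Big(\frac{\nu+\beta z_0}{2\pi}\Big)^m\le\frac1n\Big(\frac e2\Big)^m e^{m\beta z_0/\nu}.$$
This tends to zero, because $m\beta/\nu\sim(2m)^{1/3}$ and $z_0<s_0$. Letting $z_0\uparrow s_0$ proves (ii). Part (iii) follows from (i) and (ii). ∎

*Remark* 1. As $s\to-\infty$ we have $\log\int_{-\infty}^sh\sim-\frac43|s|^{3/2}$, so the constant $4/3$ in (2.3) is best possible. If $\varepsilon^2>\int_{-1}^\infty h$, then (ii) shows that the remainder in (iii) is negative and of exact order $m^{1/3}$.

As an example, take $m=100$ and $n=10^9$. By (2.3), every kernel estimate of every square integrable density has at least 94 percent of the mean integrated squared error of the zero function.

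The number $e/2$ is the constant of the entropic uncertainty principle of Hirschman [10] and Beckner [2], which also comes from (2.1) near $q=2$. Inequality (2.5) serves here as an uncertainty principle of the kind studied by Donoho and Stark [7].

In practice the bandwidth, and sometimes the shape of the kernel, is selected from the data. The next theorem covers all such rules for even kernels, including rules that know $f$.

THEOREM 2. *Let $Q=\inf_k\|\hat f-f\|_2^2/\|f\|_2^2$, where the infimum over all even kernels is taken after the sample is observed. If $s(n,m)\to-\infty$, then*

$$\sup_f\big|\mathrm E\,Q-\tfrac12\big|\to0, \tag{2.9}$$

*the supremum being over all pdf's in $L_2(R^m)$.*

PROOF. The hypothesis forces $m\to\infty$. The transforms of even kernels are dense among the real even functions in $L_2$. Where $\phi_n\neq0$, which is almost everywhere, the real number minimizing $|\kappa\phi_n-\phi|$ is $\kappa^*=\mathrm{Re}(\phi\bar\phi_n)/|\phi_n|^2$. This is an even function of $t$. Restricting $\kappa^*$ to $\{|t|\le L,\ |\kappa^*|\le L\}$ and letting $L\to\infty$, we get by dominated convergence
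$$Q=\|f\|_2^{-2}\int|\phi|^2\sin^2(\arg\phi_n-\arg\phi).$$
Consequently

$$\big|\mathrm E\,Q-\tfrac12\big|\le\tfrac12\|f\|_2^{-2}\int|\phi|^2\,\big|\mathrm E(\phi_n/|\phi_n|)^2\big|. \tag{2.10}$$

We claim that for each $\eta>0$ there is an integer $J$ with the following property. Suppose $n\ge1$, $|Z|=1$, and $|\mathrm EZ^l|\le1/(J\sqrt n)$ for $l=1,\dots,J$. Then the sum $W$ of $n$ independent copies of $Z$ satisfies $|\mathrm E(W/|W|)^2|\le\eta$, where $0/0=0$.

If not, take counterexamples with $J\to\infty$, and pass to a subsequence along which either $n\to\infty$ or $n$ is constant. In the first case $\sqrt n\,\mathrm EZ\to0$ and $\mathrm EZ^2\to0$, so $W/\sqrt n$ tends in law to a standard complex normal variable by Lindeberg's theorem. In the second case $Z$ tends in law to the uniform distribution on the circle. In both cases the limit law of $W/\sqrt n$ is rotation invariant and has no atom at zero. Hence $\mathrm E(W/|W|)^2\to0$, a contradiction.

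Let $T$ be the set of $t$ such that $|\phi(lt)|>1/(J\sqrt n)$ for some $l\le J$. Outside $T$ the claim applies to $Z=e^{2\pi it'X_1}$. Chebyshev's inequality gives $|T|\le J^3n\|f\|_2^2$. Split $T$ according to whether $|\phi|^2\le1/(mn)$, and use (2.5) with $\lambda=m^{-1/3}$:
$$\int_T|\phi|^2\le\frac{|T|}{mn}+(mn)^\lambda\int|\phi|^{2+2\lambda}\le\|f\|_2^2\Big\{\frac{J^3}m+\exp\Big(2^{1/3}s+\frac{\log m}{m^{1/3}}+\frac16\Big)\Big\}.$$
The expression in braces does not involve $f$ and tends to zero. Since $\eta$ is arbitrary, (2.9) follows from (2.10). ∎

*Remark* 2. Since $0\le Q\le1$, (2.9) gives $\mathrm P[Q\ge1/4]\ge1/3-o(1)$. So when $s\to-\infty$ even weak consistency fails, for every sequence of square integrable densities and every rule for selecting an even kernel. Some restriction on the selection is needed: for $n=1$ the kernel $f(\cdot+X_1)$ reproduces $f$.

## 3. Rates of convergence

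We first bound the random part $\xi=\hat f-k*f$ from above. Write $\sigma=(\mathrm E\|\xi\|_p^2)^{1/2}$. Then

$$\sigma\le n^{-1/2}\|(k^2*f)^{1/2}\|_p,\qquad 1\le p\le2, \tag{3.1}$$

$$\sigma\le n^{-1/2}A_{p'}^m\|\kappa\|_{p'},\qquad 2\le p\le\infty, \tag{3.2}$$

$$\sigma\le C_p\big\{n^{-1/2}\|k^2*f\|_{p/2}^{1/2}+n^{-1/p'}\|k\|_p\big\},\qquad 2\le p<\infty. \tag{3.3}$$

Here (3.1) is Minkowski's integral inequality. For (3.2), apply (2.1) to $\kappa(\phi_n-\phi)$, and then Minkowski's inequality with $\mathrm E|\phi_n-\phi|^2\le1/n$. For (3.3), integrate the inequality of Rosenthal [13],
$$\mathrm E\Big|\sum Y_i\Big|^p\le C_p\Big\{\Big(\sum\mathrm EY_i^2\Big)^{p/2}+\sum\mathrm E|Y_i|^p\Big\},$$
valid for independent centered $Y_i$. If $k$ is a multiple of $e^{-a|x|^2}$, the right side of (3.2) equals $n^{-1/2}\|k\|_p$.

The lower bounds depend on the sharp Young inequality of Beckner [2] and Brascamp and Lieb [4]. If $\theta_1,\theta_2,\theta_3\ge0$ have sum one, then

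$$\|g_1*g_2\|_{1/\theta_3}\le e^{-mS/2}\,\|g_1\|_{1/(1-\theta_1)}\|g_2\|_{1/(1-\theta_2)}, \tag{3.4}$$

where, with $\{i,j,l\}=\{1,2,3\}$,
$$S=\sum_i\{(1-\theta_i)\log(1-\theta_i)-\theta_i\log\theta_i\}=\sum_i\theta_i\log\Big(1+\frac{\theta_j\theta_l}{\theta_i}\Big).$$
The second form follows from $(1-\theta_j)(1-\theta_l)=\theta_i+\theta_j\theta_l$.

The first lemma limits the size of an accurate kernel.

LEMMA 1. *Let $1\le p<\infty$, $\|f\|_p=1$ and $r\le1$. Put $G=\sqrt2\,(4r+2n^{-1/2})$, so that $G<9$.*

(i) *$\|k\|_p\le nG$, and if $p\ge2$ then $\|k\|_p\le n^{1/p'}G$.*

(ii) *Suppose that $\mathrm P[f(X_1)\le t]\ge1/2$, and that a set $D$ satisfies*

$$\mathrm P[f(X_1)\le t,\ z+X_1-X_2\in D]\le 1/(4n)\quad\text{for all } z\in D. \tag{3.5}$$

*Then $\|k1_D\|_p\le4n^{1/p'}G$. Condition (3.5) holds whenever $t|D|\le1/(4n)$.*

PROOF. Let $k_i=k(\cdot-X_i)$ and $\Psi=(\sum k_i^2)^{1/2}$, and let $\epsilon_i$ be independent random signs. By Jensen's inequality $\|k*f-f\|_p\le r$. Hence $\mathrm E\|\xi\|_p\le2r$ and $\|k*f\|_p\le2$. Khintchine's inequality with the constant of Szarek [15] states that $\Psi\le\sqrt2\,\mathrm E_\epsilon|\sum\epsilon_ik_i|$. With symmetrization this gives
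$$\frac{\mathrm E\|\Psi\|_p}n\le\frac{\sqrt2}n\,\mathrm E\Big\|\sum\epsilon_ik_i\Big\|_p\le\sqrt2\,\big\{2\mathrm E\|\xi\|_p+n^{-1/2}\|k*f\|_p\big\}\le G.$$
Part (i) follows from $\Psi\ge|k_1|$ and, for $p\ge2$, from $\Psi^p\ge\sum|k_i|^p$.

For (ii), let $D_i$ be empty if $f(X_i)>t$. Otherwise let
$$D_i=\{z\in D:\ z+X_i-X_j\notin D\text{ for all }j\ne i\}.$$
The sets $D_i+X_i$ are disjoint, so $Y=\sum_i\int_{D_i}|k|^p$ satisfies $Y\le\|\Psi\|_p^p$. By (3.5), $\mathrm P[z\in D_i]\ge1/4$ for $z\in D$. Thus, with $y=n\|k1_D\|_p^p$, we have $0\le Y\le y$ and $\mathrm EY\ge y/4$. It follows that $nG\ge\mathrm EY^{1/p}\ge y^{1/p}/4$, as required. The last assertion is seen by conditioning on $X_2$. ∎

The second lemma constructs favorable densities. One component supplies nearly all the observations, another carries nearly all the $L_p$ norm, and the kernel maps the first onto the second. From now on $u(x)=e^{-|x|^2/2}$, so that $\|u\|_p=(2\pi/p)^{m/2p}$.

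LEMMA 2. *Let $p>1$ and $0<\delta\le1/2$. Let $g$ be a pdf, $f_0\ge0$, $k\in L_1\cap L_p$ and $\Lambda=\|k\|_p/\|u\|_p$. Suppose that*

$$\|f_0-u\|_p\le\delta\|u\|_p,\quad \|k*g-u\|_p\le\delta\|u\|_p,\quad \Lambda\|f_0\|_1\|g\|_p\le\delta^2\|u\|_p. \tag{3.6}$$

*Put $M=\Lambda\|f_0\|_1/\delta$, and let $f$ be the pdf proportional to $f_0+Mg$. Then, with $\sigma$ computed for $k$ and $f$,*
$$R_p(n,m)\le8\delta+4\sigma/\|u\|_p .$$

PROOF. Let $Z=M+\|f_0\|_1$. Estimate $f$ with $k/M$, as (c) permits. We have
$$Z\{(k/M)*f-f\}=(k*g-u)+(u-f_0)+k*f_0/M-Mg,$$
and each of the four terms has norm at most $\delta\|u\|_p$. Also $Z\|f\|_p\ge\|f_0\|_p\ge\|u\|_p/2$. Finally $\Lambda\ge1-\delta$, so $Z/M=1+\delta/\Lambda\le2$. The relative bias is therefore at most $8\delta$, and the relative random error at most $4\sigma/\|u\|_p$. ∎

For $0<a<1$, let $\gamma_a$ be the $N(0,aI)$ density, and put
$$k_a(x)=(1-a)^{-m/2}e^{-|x|^2/(2(1-a))},\qquad\text{so that}\qquad k_a*\gamma_a=u.$$

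THEOREM 3. *There are absolute constants $c,C>0$ such that for all $m\ge1$, $1\le p\le\infty$ and $0<\varepsilon\le1/500$,*

$$c\,e^{cm/p}\ \le\ N_p(m,\varepsilon)\ \le\ \varepsilon^{-C}e^{Cm/p}. \tag{3.7}$$

*In particular, for a sequence $p_m\in[1,\infty]$, we have $\sup_mR_{p_m}(n,m)\to0$ as $n\to\infty$ if and only if $m/p_m$ is bounded. In that case the convergence has a polynomial rate.*

PROOF. The last two assertions follow from (3.7). The lower bound is trivial for $p=\infty$. In proving it for $p<\infty$, we assume $\|f\|_p=1$ and $r\le1$.

*Lower bound for $2\le p<\infty$.* We have
$$1-r\le\int(k*f)f^{p-1}\le\|k\|_p\|\check f*f^{p-1}\|_{p'}.$$
Apply (3.4) with $\theta=(1/2p,1/2p,1/p')$. For $a=2p/(2p-1)$, both $a$ and $a(p-1)$ lie in $[1,p]$. Hence $\|f\|_a\le1$ and $\|f^{p-1}\|_a\le1$. Moreover $S\ge p^{-1}\log(1+1/p')\ge(\log2)/(pp')$. Lemma 1(i) now gives

$$R_p(n,m)\ge1-9\big(n\,2^{-m/2p}\big)^{1/p'}. \tag{3.8}$$

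This implies the lower bound in (3.7), since $p'\le2$.

*Lower bound for $1\le p\le2$.* Put $\alpha=1/p'\in[0,1/2]$ and $n=\lfloor e^{m/25}\rfloor$. By (a), it suffices to show that $r\ge1/400$ once $m$ exceeds an absolute constant. We may suppose $r\le1/8$.

Let $t_0$ be a median of $f(X_1)$. Put $t=\max(t_0,2^{-1/(p-1)})$, with $t=t_0$ if $p=1$, and $U=\{f\ge t\}$. Then $|U|\le1/t$ and $\int_Uf^p\ge1/2$. Indeed, if $t=t_0$ then $\int_{U^c}f^p\le t^{p-1}/2\le\int_Uf^p$, and otherwise $\int_{U^c}f^p\le t^{p-1}=1/2$.

Let $g=f^{p-1}1_U$ and $w=\check f*g$. Since $\|g\|_{p'}\le1$,

$$\int kw\ge\tfrac12-r\ge\tfrac38,\qquad \|w\|_1\le t^{-1/p},\qquad\|w\|_{p'}\le2e^{-m\alpha/10}. \tag{3.9}$$

The last inequality is trivial for $p=1$. For $p>1$ it follows from (3.4) with $\theta=(\alpha/2,\,1-3\alpha/2,\,\alpha)$. There the norm of $f$ is at most one, that of $g$ is at most $|U|^{\alpha/2}\le2$, and $S\ge(\alpha/2)\log(3/2)\ge\alpha/5$.

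Let $\eta=(72n)^{-2}$ and $B=\{w>\eta t^\alpha\}$. Then $|B|\le1/(\eta t)$, and
$$\|w1_{B^c}\|_{p'}\le(\eta t^\alpha)^{1/p}\|w\|_1^\alpha\le\eta^{1/2}.$$
As $\|k\|_p\le9n$, we get $\int_{B^c}|k|w\le1/8$. Then (3.9) yields

$$\|k1_B\|_p\ge e^{m\alpha/10}/8. \tag{3.10}$$

We now split $B$ into two sets satisfying (3.5). Let $f_t=f1\{f\le t\}$ and
$$\omega(z)=\mathrm P[f(X_1)\le t,\ z+X_1-X_2\in B]=(1_B*\check f_t*f)(z).$$
For $\theta=(1/4,1/4,1/2)$ we have $S=\frac12\log(27/16)>1/4$. So (3.4) gives
$$\|\omega\|_2^2\le e^{-m/4}|B|^{3/2}t^{1/2}\le e^{-m/4}\eta^{-3/2}/t.$$
Hence $B_1=\{z\in B:\omega(z)>1/(4n)\}$ satisfies $t|B_1|\le Cn^5e^{-m/4}\le1/(4n)$ for large $m$. Both $B_1$ and $B\setminus B_1$ therefore satisfy (3.5), and Lemma 1(ii) gives $\|k1_B\|_p\le8e^{m\alpha/25}G$. Comparison with (3.10) shows that $G\ge1/64$. For large $m$ this forces $r\ge1/400$.

*Upper bound.* Put $\ell=m/p+\log(1/\varepsilon)$. We must show that $N_p(m,\varepsilon)\le e^{C\ell}$.

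Suppose first that $\ell\ge m/400$. Fix a Schwartz pdf $f_1$ on the line whose transform has compact support. Fix also a Schwartz kernel $k_1$ whose transform equals one on that support. Let $f$ and $k$ be their $m$-fold products. Then $k*f=f$ and $\|f\|_p\ge c^m$. By (3.1) and (3.2), $r\le C^m/\sqrt n$ uniformly in $p$, which suffices.

Suppose now that $\ell<m/400$, so that $p>400$. We apply Lemma 2 with
$$\delta=\varepsilon/16,\quad a=8e^3\ell/m<\tfrac12,\quad g=\gamma_a,\quad k=k_a,\quad f_0=u1\{|x|^2\le8\ell\}.$$
The second condition in (3.6) is trivial. The first holds because
$$\|f_0-u\|_p\le e^{-2\ell}\|u^{1/2}\|_p=e^{-2\ell}2^{m/2p}\|u\|_p\le\varepsilon^2\|u\|_p.$$
For the third, note that
$$\Lambda=(1-a)^{-m/2p'}\le e^{am},\qquad\|f_0\|_1\le(16\pi e\ell/m)^{m/2},\qquad\|g\|_p\le(2\pi a)^{-m/2}\|u\|_p.$$
Their product is at most $e^{am-m}\|u\|_p\le e^{-m/2}\|u\|_p\le\delta^2\|u\|_p$. Since $k$ is Gaussian, (3.2) gives $\sigma\le\Lambda\|u\|_p/\sqrt n$. Thus $R_p(n,m)\le\varepsilon/2+4e^{161\ell}/\sqrt n$, which completes the proof. ∎

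For large $p$ the coefficient of $m/p$ can be identified.

THEOREM 4. *Let $2\le p<\infty$ and $0<\varepsilon<1$.*

(i) *For every $m$, $\ N_p(m,\varepsilon)\ge\{(1-\varepsilon)/9\}^2\,2^{m/2p}$.*

(ii) *With an absolute constant $C$,*

$$\limsup_{m\to\infty}\frac1m\log N_p(m,\varepsilon)\le\frac{\log2}{2p}+\frac C{p^2}. \tag{3.11}$$

PROOF. Part (i) follows from (3.8). In (ii) we may, by Theorem 3, assume that $p$ exceeds an absolute constant. Put $a=e^{16/p}/p$ and $v=2(1-a)^2/p$, and define
$$f_0=u\,1\{|x|^2\le m(1+1/p)/p\},\qquad k=k_a1\{|x|^2\ge vm\},$$
$$g=\gamma_a1\{|x|^2\ge a(1-a)m\}/P_m.$$
The normalizing constant $P_m$ tends to one. We verify (3.6) for any fixed $\delta$ and all large $m$.

The first condition is the law of large numbers, since $u^p$ is proportional to $\gamma_{1/p}$.

For the second, let $x$ have pdf $\gamma_{1/p}$. Given $x$, let $y$ have pdf $k_a(x-y)\gamma_a(y)/u(x)$, which is that of $N(ax,a(1-a)I)$. Then $y$ and $x-y$ are centered spherical normal vectors, with coordinate variances
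$$a^2/p+a(1-a)>a(1-a)\qquad\text{and}\qquad(1-a)^2/p+a(1-a)>v.$$
So the event $F=\{|y|^2<a(1-a)m\text{ or }|x-y|^2<vm\}$ has probability tending to zero. Since $u-P_m\,k*g=u\,\mathrm P[F\mid x]$, we get $\|u-P_m\,k*g\|_p^p\le\mathrm P[F]\,\|u\|_p^p$, as needed.

For the third condition, put
$$H=\|k\|_\infty=\exp\{-m/2p+O(m/p^2)\}.$$
Since $p/(1-a)\ge1/v$, we have $k(x)^p\le H^p\exp\{-(|x|^2-vm)/2v\}$. Hence $\|k\|_p^p\le H^p(2\pi ev)^{m/2}$, and

$$\Lambda\le\bar\Lambda:=H(2e)^{m/2p}=2^{m/2p}e^{O(m/p^2)}. \tag{3.12}$$

Further,
$$\|f_0\|_1\le(2\pi e/p)^{m/2}e^{m/2p},\qquad\|g\|_p^{p'}\le\|g\|_\infty\le2(2\pi ea)^{-m/2}e^{am/2}.$$
For large $p$ we have $a\le2/p$ and $\bar\Lambda\le e^{m/p}$. Therefore
$$\Lambda\|f_0\|_1\|g\|_p/\|u\|_p\le2(ap)^{-m/2p'}e^{3m/p}\le2e^{-m/p}\to0.$$

It remains to bound $\sigma$. The pdf of Lemma 2 satisfies $f\le g+f_0/M$, and $k*g\le2u$. So
$$\|k^2*f\|_{p/2}\le2H\|u\|_{p/2}+\delta\|k\|_p^2/\Lambda=(2H2^{m/p}+\delta\Lambda)\|u\|_p^2\le3\bar\Lambda\|u\|_p^2,$$
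where we used $4<2e$. By (3.3),
$$\sigma/\|u\|_p\le C_p\{(\bar\Lambda/n)^{1/2}+\bar\Lambda n^{-1/p'}\}.$$
As $\bar\Lambda\ge\Lambda\ge1/2$, this tends to zero for $n=\lceil m\bar\Lambda^{p'}\rceil$. Lemma 2 with $\delta=\varepsilon/16$, together with (3.12), gives (3.11). ∎

Finally we consider kernels which are themselves pdf's. They need a sample that is more than exponential in $m$, and their error decreases gradually on the scale of $n^{2/m}/m$.

THEOREM 5. *Let $1<p<\infty$ be fixed. If $m\to\infty$ and $n^{2/m}/m\to\tau\in(0,\infty)$, then*

$$R_p^+(n,m)\to1-\exp\Big(-\frac1{2pp'\tau}\Big). \tag{3.13}$$

PROOF. Let $k\ge0$, $\|f\|_p=1$ and $r\le1$. For $t=2^{1/(p-1)}$, Markov's inequality gives $\mathrm P[f(X_1)>t]\le1/2$. The set $D=\{k>4tn\}$ has $t|D|\le1/(4n)$. Using Lemma 1(ii) on $D$, and $\int k=1$ off $D$, we get $\|k\|_p\le C_pn^{1/p'}$. By interpolation, $\|k\|_{1/(1-\theta)}\le(C_pn)^\theta$ for $0\le\theta\le1/p'$.

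Take $\theta=n^{-2/m}/(pp')$ and apply (3.4) with the triple $(\theta,\,1/p'-\theta,\,1/p)$. Then
$$S=\theta\{1-\log(pp'\theta)+O(\theta)\}=\theta\{1+(2/m)\log n+O(\theta)\}.$$
Hence
$$1-r\le\|k*f\|_p\le(C_pn)^\theta e^{-mS/2}=C_p^\theta\exp\{-m\theta/2+O(m\theta^2)\}.$$
Since $m\theta\to1/(pp'\tau)$, this proves the lower half of (3.13).

For the upper half, fix $b>1/(p\tau)$, and then $\delta\in(0,1)$ with $(1+2\delta)e^\delta<pb\tau$. Let $f$ be proportional to $f_0=u1\{|x|^2\le(1+\delta)m/p\}$. Let $k$ be $\gamma_{b/m}$ conditioned on $(1-\delta)b\le|x|^2\le(1+\delta)b$. By the law of large numbers, $\|f_0-u\|_p=o(\|u\|_p)$ and $\|k-\gamma_{b/m}\|_1\to0$. Moreover
$$\frac{(\gamma_{b/m}*u)(x)}{u(x)}=\Big(1+\frac bm\Big)^{-m/2}\exp\frac{b|x|^2}{2(m+b)}.$$
When $x$ has pdf $\gamma_{1/p}$, this ratio tends in probability to $e^{-b/2p'}$, and its moment of order $2p$ is bounded for large $m$. So the relative bias tends to $1-e^{-b/2p'}$.

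For large $m$, both $f$ and $k*f$ vanish outside a ball of volume $V\le\{2\pi e(1+2\delta)/p\}^{m/2}$. Also $H=\|k\|_\infty\le2(2\pi e^{1-\delta}b/m)^{-m/2}$. The choice of $\delta$ gives $HV/n\to0$. Hölder's inequality gives $\|f\|_p\ge V^{-1/p'}$. With (3.1) for $p\le2$ and (3.3) for $p\ge2$, it then gives
$$\sigma/\|f\|_p\le C_p\{(HV/n)^{1/2}+(HV/n)^{1/p'}\}\to0.$$
Letting $b\downarrow1/(p\tau)$ completes the proof. ∎

The lower bounds above hold for every density in $L_p$, while the upper bounds use special densities. In Theorem 1 the density depends only on $m$; in Theorems 3 and 4 it may also depend on $p$ and $\varepsilon$. We have not determined the exact exponential growth rate of $N_p(m,\varepsilon)$ for finite $p\ne2$, nor the limit of $R_2$ inside the window of Theorem 1.
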